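# The Oracle Complexity of Best-Arm Identification in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples an *oracle* needs to identify the best of $K$ arms in $\mathbb R^d$. An oracle is a strategy that is tuned to the true parameter but must be correct with probability $1-\delta$ for every parameter. With $L=\ln(1/\delta)$, the known lower bound is of order $HL$, where $H$ is the complexity introduced by Soare, Lazaric and Munos. The known general upper bounds add a union bound or a Gaussian width and can be $d$ times larger. We prove that the largest possible ratio between the cost of the best oracle and $H$ is of order
$$L+\min\{\ln K,\ L\ln_+(d/L)\},$$
and that for large arm sets it equals $(\sqrt{2/(\pi e)}+o(1))\,L\ln(d/L)$. The strategy attaining this constant keeps pulling an arm as long as a running $z$-score stays above one. Its guarantee extends to general identification problems with Gaussian linear observations. Finally, we derive a learner that exploits a model of the parameter, such as sparsity, with no dependence on $K$, and remains correct when the model is false.

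## 1 Introduction

In fixed-confidence best-arm identification, a learner pulls arms with unknown mean rewards until it can name the best one with error probability at most $\delta$ [6]. The standard lower bound on its number of pulls goes back to Chernoff [4]. It has the form $T^*\ln(1/\delta)$ and is attained as $\delta\to0$ [8]. Since it lets the allocation depend on the true means, it is usually read as the performance of an oracle. Whether an oracle can attain it at a given confidence, say $\delta=0.05$, is a separate question.

For linear bandits, Soare, Lazaric and Munos [20] defined the complexity of an instance through such an oracle. Theirs uses a static allocation and $O(H\ln(K/\delta))$ pulls, where $H=T^*/2$. Later work produced learners that approach this oracle [7], are optimal as $\delta\to0$ [5, 11], or replace $H\ln K$ by a squared Gaussian width [13]. That width is necessary for a static allocation followed by least squares [13]. When $K$ is exponential in $d$, both terms can be of order $dH$. These bounds therefore determine the best possible cost of an instance only within a factor $d$.

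An adaptive oracle can avoid examining $K$ directions. It only has to check that the rewards agree with its own parameter in mean square. The difficulty is that a disagreement may consist of small errors on many arms or large errors on a few, and each of the roughly $\ln d$ intermediate scales must be checked. We find the exact price of a scale and prove that no strategy can share it between scales. As a result, $H\ln(1/\delta)$ is the complexity of every instance up to a logarithm of the dimension and an additive $O(d)$, and this logarithm cannot be removed.

The closest work is by Chen, Gupta, Li, Qiao and Wang [3], on combinatorial pure exploration. They construct instances on which any single algorithm must sometimes pay the union bound, while an algorithm tuned to one of those instances pays only a polylogarithmic factor. The idea of certifying an answer by a randomized Euclidean-norm test is theirs. Sampling at many scales is known as Levin's work investment strategy [9], and Karnin [12] separates finding an answer from verifying it. When the whole unit ball can be pulled, Maiti, Xu and Jamieson [14] estimate the norm with no logarithmic loss. Meisami [15] shows, by summing over scales, that non-adaptive designs lose $\ln d$ on that task.

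The moderate-confidence lower bounds of [3, 18] concern some member of a family of instances, or an average over permutations. Ours hold at one fixed instance for all adaptive strategies.

## 2 Preliminaries

**The setting.** Let $\mathcal X$ be a set of $K\ge2$ arms spanning $\mathbb R^d$. Under a parameter $\theta\in\mathbb R^d$, pulling $x$ returns $x^\top\theta$ plus independent $\mathcal N(0,1)$ noise. An *instance* is a pair $(\mathcal X,\theta^*)$ with a unique best arm $x^*$. Its gaps are $\Delta(x)=(x^*-x)^\top\theta^*$, and $\Delta_{\min}$ is the smallest positive gap.

A design $\lambda$ is a distribution on $\mathcal X$, with matrix $\Lambda_\lambda=\sum_x\lambda(x)xx^\top$. The complexity $H_{\rm LB}$ of [20] is
$$H=\inf_{\lambda:\,\Lambda_\lambda\succ0}\rho(\lambda),\qquad \rho(\lambda)=\max_{x\ne x^*}\frac{\|x^*-x\|^2_{\Lambda_\lambda^{-1}}}{\Delta(x)^2}.$$

Throughout, $\delta\le1/10$, $L=\ln(1/\delta)$ and $\ln_+=\max\{\ln,0\}$. We write $\varphi$ for the standard normal density and set
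$$\kappa=2\varphi(1)=\sqrt{2/(\pi e)}\approx0.484.$$
Positive constants $c,C$ are universal, except for the dependence shown by a subscript.

**The problem.** A strategy may be adaptive and randomized, and $\tau$ denotes its number of pulls. It is *$\delta$-correct* if, under every $\theta$ with a unique best arm, it stops almost surely and returns that arm with probability at least $1-\delta$. The *oracle complexity* of an instance is
$$N(\mathcal X,\theta^*,\delta)=\inf_{\delta\text{-correct strategies}}\mathbb E_{\theta^*}[\tau].$$
By definition, this is the best lower bound that holds at $\theta^*$ for all $\delta$-correct strategies.

**The multi-armed bandit case.** For the canonical basis, an oracle can test each mean against a threshold computed from $\theta^*$. If $x^*$ is not optimal, one specific test must err for the oracle to be misled. No union bound arises, and $N=O(HL+K)$. For general $\mathcal X$ the same pulls must serve many comparisons, and this argument fails.

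**Technical tools.** We use three published results.

**Proposition 1** ([8, 19, 7]). *Every instance satisfies $N\ge2H\ln(1/(2.4\delta))\ge HL$.*

**Proposition 2** ([1]). *Let $\Lambda_\lambda\succ0$, $\eta\in(0,1)$, and let $m\ge Cd/\eta^2$ be an integer. There are $x_1,\dots,x_m\in\mathcal X$, with repetitions allowed, such that $\frac1m\sum_ix_ix_i^\top\succeq(1-\eta)\Lambda_\lambda$.*

**Proposition 3** (VC bound, [21, Sect. 8.3]). *For every finitely supported distribution $\pi$ on $\mathbb R^D$ and every integer $f\ge1$, there are $f$ points of its support, with repetitions allowed, whose empirical distribution differs from $\pi$ by at most $C\sqrt{D/f}$ on every open half-space.*

## 3 The Oracle Complexity of Linear Best-Arm Identification

Let $\Gamma(K,d,\delta)$ be the supremum of $N/H$ over instances with at most $K$ arms, dimension at most $d$, and $H\ge d$. The last condition only serves to absorb the $O(d)$ pulls lost to rounding.

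**Theorem 1.** *For all $K,d\ge2$ and $\delta\le1/10$, up to universal constant factors,*
$$\Gamma(K,d,\delta)\asymp L+\min\{\ln K,\ L\ln_+(d/L)\}.\tag{1}$$
*Moreover, uniformly over $\delta\le1/10$ and $K\ge2^d+d$, as $d/L\to\infty$,*
$$\Gamma(K,d,\delta)=\Big(\sqrt{\tfrac{2}{\pi e}}+o(1)\Big)L\ln\frac dL.\tag{2}$$

The theorem separates two regimes. While $\ln K\le L\ln(d/L)$, the union bound in [20] is necessary on some instances, even for an adaptive strategy that knows $\theta^*$. Beyond this point, additional arms change $\Gamma$ by at most a constant factor. For fixed $\delta$ and exponentially many arms, the bound $H\ln K\asymp Hd$ improves to $H\ln d$.

We prove the upper bounds in Sect. 4 and the lower bounds in Sect. 5. Detailed proofs are in the appendices.

## 4 An Adaptive Oracle Strategy

**Stopping condition.** Round a nearly optimal design to the uniform design $\lambda$ on $m=O(d)$ points $x_1,\dots,x_m$. Given a center $\theta_0$, define the residuals and their *energy* by
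$$\mu_i=x_i^\top(\theta-\theta_0),\qquad\mathcal E=\frac1m\sum_i\mu_i^2=\|\theta-\theta_0\|^2_{\Lambda_\lambda}.$$
The oracle takes $\theta_0=\theta^*$. If some $x\ne x^*$ is at least as good as $x^*$ under $\theta$, then
$$\Delta(x)\le(x^*-x)^\top(\theta^*-\theta)\le\Delta(x)\sqrt{\rho(\lambda)\mathcal E},\qquad\text{so}\qquad\mathcal E\ge1/\rho(\lambda).\tag{3}$$
It is therefore enough to certify that the energy is small.

**Arm selection strategy.** The basic operation is a *probe* of a point $x_i$, with a sign $\varsigma\in\{\pm1\}$ and a starting time $t_0>0$. Draw $Z\ge1$ with $\mathbb P(Z>z)=z\varphi(z)/\varphi(1)$, and set $W_{t_0}=\sqrt{t_0}Z$. Each pull of $x_i$ advances time by one and adds $\varsigma\,(\text{reward}-x_i^\top\theta_0)$ to $W$. Between pulls, the strategy fills in $W$ with an independent Brownian bridge.

Thus $W$ is a Brownian motion with drift $\varsigma\mu_i$. The probe dies at
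$$\zeta=\inf\{t\ge t_0:W_t\le\sqrt t\}.$$
Square-root boundaries and their Ornstein–Uhlenbeck analysis are classical [2, 17]. For this particular boundary, the chance of long survival is nearly proportional to the squared drift, with the same constant at every scale.

**Lemma 1.** *Let $p_\mu(t)=\mathbb P(\zeta>t)$ under drift $\mu$, for $t\ge t_0$. Then $p_0(t)=t_0/t$. For every $\xi\in(0,1)$ there are $v_\xi\in(0,1]$ and $C_\xi$ such that*
$$p_\mu(t)\le t_0\Big(\frac{1+\xi}{t}+C_\xi\mu^2\Big)\qquad\text{for all }\mu,\tag{4}$$
$$p_\mu(t)\ge\frac{t_0}{\varphi(1)}\Big((1-\xi)\min\{\mu^2,v_\xi^2/t_0\}-\frac1t\Big)\qquad\text{for }\mu\ge0.\tag{5}$$

Counting the surviving probes therefore measures the energy, except for the part carried by a few very large residuals. A static check handles that part. Figure 1 gives the test, with the notation $\|z\|_{[k]}=\max_{|S|\le k}\|z_S\|_2$.

> **Input:** points $x_1,\dots,x_m$, center $\theta_0$, scale $h>0$, level $\ell\ge1$, small $\xi>0$.
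>
> If $\ell<m$, set $k=\xi^3\ell$. Otherwise set $k=m$ and skip step 1.
>
> 1. **Probes.** Set $t_0=v_\xi^2kh/m$, $t_1=h/\xi$ and $\gamma=\frac{1+\sqrt\xi\ln(1/\xi)}{1-4\xi}$. Run $n_p=\lceil\gamma\kappa h\ell/t_0\rceil$ independent probes, each with a uniform point and sign, until death or time $t_1$. Reject if more than $\sqrt\xi\,\ell$ survive.
> 2. **Static check.** Pull each point $n_0=\big\lceil\frac{4h}{\xi m}\big(2\ell+\frac{16k}{\xi}\ln\frac{em}{k}\big)\big\rceil$ times. Set $z_i=\sqrt{n_0}\,(\text{average reward}-x_i^\top\theta_0)$. Reject if $\|z\|_{[k]}>b:=\frac12\sqrt{n_0m\xi/h}$.
> 3. Accept if neither step rejected.
>
> *Figure 1: The energy test.*

**Lemma 2.** *For every $\eta\in(0,1)$, one can choose $\xi$ depending only on $\eta$ so that:*

1. *If $\mathcal E\ge1/h$, the test accepts with probability at most $e^{-\ell}$.*
2. *If $\mathcal E\le c_\eta/h$, it accepts with probability at least $1-\eta$, and its expected number of pulls is at most $(\kappa+\eta)h\ell\ln_+(m/\ell)+C_\eta(h\ell+m)$.*

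**Sample complexity.** The oracle repeats the test at increasing levels and returns $x^*$ on acceptance. It gives a small share of its pulls to an ordinary learner, which guarantees termination when the center is wrong.

**Theorem 2.** *For every $\eta\in(0,1)$, every instance and every $\delta\le1/10$, there are a design $\lambda$ with $\rho(\lambda)\le(1+\eta)H$ and a $\delta$-correct strategy such that*
$$\mathbb E_\theta[\tau]\le(\kappa+\eta)\,HL\ln_+\frac dL+C_\eta(HL+d)\tag{6}$$
*for every $\theta$ with $\|\theta-\theta^*\|^2_{\Lambda_\lambda}\le c_\eta/H$.*

The guarantee is not confined to one parameter. It holds on a fixed multiple of the ellipsoid that (3) places inside the cone where $x^*$ is optimal.

The proof uses the best-arm problem only through (3), so it applies more widely. Consider any set $\Theta\subseteq\mathbb R^d$ in which each parameter has one correct answer, and suppose $\delta$-correct strategies exist for every $\delta$. Let $\mathrm{Alt}$ be the set of parameters whose answer differs from that of $\theta^*$, and define
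$$\frac1{T^*}=\sup_\lambda\inf_{\theta\in\mathrm{Alt}}\tfrac12\|\theta-\theta^*\|^2_{\Lambda_\lambda}.$$

**Corollary 1.** *If $0<T^*<\infty$, some $\delta$-correct strategy satisfies (6) at $\theta^*$, with $H=T^*/2$.*

This covers transductive and combinatorial identification, and structured Gaussian bandits with $d$ arms. In all of them, the leading overhead over $T^*L$ is at most a factor $\ln(d/L)/\sqrt{2\pi e}$.

## 5 Lower Bounds for Adaptive Oracles

**Hard instances.** Let $d=D+1$, with canonical basis $e_0,\dots,e_D$, and let $\omega=d^{-1/2}$. Given a family $\mathcal F$ of nonempty subsets of $\{1,\dots,D\}$, the arm set $\mathcal X_{\mathcal F}$ consists of the basis and the *challengers*
$$x_J^\pm=(1-\omega)e_0\pm\omega\frac{\mathbf 1_J}{\sqrt{|J|}},\qquad J\in\mathcal F.$$
We take $\theta^*=\Delta_0e_0$ with $\Delta_0>0$, so that $x^*=e_0$. As in the experiment of [20], the challengers lie close to the best arm, and the informative arms are clearly suboptimal. We show in Appendix B that
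$$D/\Delta_0^2\le H\le(1+\sqrt D)^2/\Delta_0^2.\tag{7}$$

**The price of a scale.** A challenger becomes optimal when its coordinates all move by a little more than $\Delta_0/\sqrt{|J|}$. In the argument behind Proposition 1, the same pulls count as evidence against all sizes of $J$. However, when $J$ is sparse and unknown, evidence comes mainly from coordinates whose likelihood ratio can grow large. The next lemma shows that this possibility must be paid for separately at each scale.

**Lemma 3.** *For every $\eta>0$ there is $R\ge e$ with the following property. Let $B$ be a standard Brownian motion in some filtration, $T$ a bounded stopping time, and $Q(\mu)=\exp(\mu B_T-\mu^2T/2)$. Then*
$$\int_{\mathbb R}\mathbb E\big[(Q(\mu)-R)_+\big]\frac{d\mu}{|\mu|^3}\le\frac{1+\eta}{\kappa}\,\mathbb E[T].$$

Integrating likelihood ratios over the drift follows Robbins and Siegmund [16]. The weight $|\mu|^{-3}$ charges each scale equally, and the constant matches the probes of Sect. 4.

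**Theorem 3.**

*(a) Let $\mathcal F$ contain all nonempty subsets. For every $\eta\in(0,\kappa)$, $\Delta_0>0$ and $\delta\le1/10$,*
$$N(\mathcal X_{\mathcal F},\theta^*,\delta)\ge(\kappa-\eta)\,HL\Big(\ln\frac dL-C_\eta\Big).$$

*(b) For all $K,d\ge2$ and $\delta\le1/10$, there are instances with at most $K$ arms, dimension at most $d$, and arbitrarily large $H$, such that*
$$N\ge cH\big(L+\min\{\ln K,\ L\ln_+(d/L)\}\big).$$

Part (b) replaces the full family by a small one that approximates its mixture likelihood, in the spirit of channel resolvability [10]. Here the approximation must hold for every adaptive strategy at once. In particular, at fixed $\delta$, polynomially many arms already force $\Omega(H\ln d)$ pulls.

## 6 From Oracles to Learners

The energy test is valid however its center was obtained. A learner can therefore find the center using a model that it does not trust. Let $\Theta_0$ be a known union of $M$ affine subspaces of dimension at most $s$. Examples are a list of $M$ parameters ($s=0$) and the $s$-sparse vectors ($M=\binom ds$).

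**Algorithm.** The learner runs in phases, with designs computed from estimated gaps as in [7, 13]. In each phase it estimates the parameter by least squares over $\Theta_0$. When one arm has a sufficient estimated lead, it runs the energy test around its estimate. Appendix D gives the details.

**Theorem 4.** *There is a strategy, depending only on $\mathcal X$, $\Theta_0$ and $\delta$, that is $\delta$-correct on all of $\mathbb R^d$ and has the following property. For every instance with $\theta^*\in\Theta_0$ and all gaps at most $1$, with probability at least $0.85$,*
$$\tau\le C\Big[k^*\big(H(s+\ln(Mk^*))+d\big)+HL\ln\Big(e+\frac dL\Big)\Big],\qquad k^*=\log_2\frac4{\Delta_{\min}}.$$

Neither $K$ nor a Gaussian width appears. For example, the instance of Theorem 3(a) with $\Delta_0=1$ has a $1$-sparse parameter. At fixed $\delta$, the sparse model gives $O(d\ln^2d)$ pulls, whereas $H\ln K$ is of order $d^2$.

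## 7 Conclusions

We have determined, for all $K$, $d$ and $\delta\le1/10$, the order of the largest gap between the optimal cost of an instance and its classical lower bound. For large arm sets we have also found the leading constant. Any further cost paid by a learner is a cost of not knowing $\theta^*$, and a model can reduce it without weakening correctness.

Three limitations remain. Our bounds locate each individual instance within a logarithmic factor, but do not give a formula for it. The exact constant is proved only for $K\ge2^d+d$. Finally, the analysis of the probes uses Gaussian noise.

## A Proofs of the Upper Bounds

### A.1 Lemmas

**Proof of Lemma 1.** First take zero drift. In the time scale $\ln(t/t_0)$, the process $W_t/\sqrt t$ is an Ornstein–Uhlenbeck process, reversible with respect to $\varphi$. Its semigroup killed at $1$ is therefore self-adjoint in $L^2((1,\infty),\varphi)$.

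The martingale $W_t^2-t$ vanishes at $\zeta$. By optional stopping, the killed semigroup maps $z^2-1$ to $(t_0/t)(z^2-1)$. The density of $Z$ is $(z^2-1)\varphi(z)/\varphi(1)$. Hence, by self-adjointness,
$$\mathbb P(W_t/\sqrt t\in dz,\ \zeta>t)=\frac{t_0}{t}\,\frac{(z^2-1)\varphi(z)}{\varphi(1)}\,dz,\qquad z>1.$$
In particular, $p_0(t)=t_0/t$.

Now let $\mu\ge0$ and $v=\mu\sqrt{t_0}$. Let $q(z)$ be the probability of $\zeta>t$ under drift $\mu$, given $Z=z$. Girsanov's formula gives
$$\mathbb E\big[e^{vZ-v^2/2}q(Z)\big]=\mathbb E_0\big[e^{\mu W_t-\mu^2t/2};\zeta>t\big]=\frac{t_0\,G(\mu\sqrt t)}{t\,\varphi(1)},\tag{8}$$
where $G(w)=\int_1^\infty(z^2-1)\varphi(z-w)\,dz$. The function $G$ is continuous, $G(0)=\varphi(1)$, and $w^2-1\le G(w)\le w^2+1$ for $w\ge0$. The lower bound is Jensen's inequality for the convex function $(z^2-1)\mathbf 1\{z>1\}$. Consequently $G(w)/\varphi(1)\le1+\xi+C_\xi w^2$ for some $C_\xi\ge1$.

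If $0\le v\le2$, the weight $e^{vZ-v^2/2}$ is at least $1$, and (4) follows from (8). If $v>2$, then $p_\mu(t)\le1\le t_0\mu^2$. Survival is pathwise monotone in the drift, so (4) also holds for $\mu<0$.

For (5), split the left side of (8) at $Z=v^{-1/2}$. Since $Z$ has a Gaussian tail, $\mathbb E[e^Z;Z>v^{-1/2}]=o(v^2)$ as $v\to0$. Thus, for $0<v\le1$,
$$e^{\sqrt v}p_\mu(t)+o(v^2)\ge\frac{v^2-t_0/t}{\varphi(1)},$$
where the error term depends only on $v$. This proves (5) for $v\le v_\xi$ when $v_\xi$ is small enough. Monotonicity extends it to larger $\mu$. ∎

**Proof of Lemma 2.** Take $c_\eta\le\min\{\xi/16,\ \xi/C_\xi\}$, with $C_\xi$ from (4).

*The static check.* The choice of $n_0$ ensures $b^2\ge2\ell+16k\ln(em/k)/\xi$. Suppose that
$$\text{some }S\text{ with }|S|\le k\text{ satisfies }\ \frac1m\sum_{i\in S}\mu_i^2\ge\frac\xi h.\tag{9}$$
The projection of $z_S$ on the direction of $\mu_S$ is then a unit-variance Gaussian with mean at least $2b$. So the check passes with probability at most $e^{-b^2/2}\le e^{-\ell}$.

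For a standard Gaussian vector $g\in\mathbb R^m$ and an integer $1\le j\le m$, Jensen's inequality gives
$$\exp\big(\mathbb E\|g\|_{[j]}^2/(4j)\big)\le\frac1j\sum_i\mathbb Ee^{g_i^2/4}=\frac{\sqrt2\,m}{j}.$$
Since $j\ln(em/j)$ is increasing, $\mathbb E\|g\|^2_{[k]}\le4k\ln(em/k)$ for all real $k\in(0,m]$. If $\mathcal E\le c_\eta/h$, the mean of $z$ has norm at most $b/2$. By Markov's inequality, the check then rejects with probability at most $\xi$.

If $\ell\ge m$, then $k=m$ and $\mathcal E\ge1/h$ implies (9). The cost is $O_\xi(h\ell+m)$, which proves the lemma in this case. From now on $\ell<m$. The static check then costs at most $64\xi h\ell\ln(m/\ell)+O_\xi(h\ell+m)$.

*Part 1.* Let $a^2=v_\xi^2/t_0=m/(kh)$ and $\mathcal E_a=\frac1m\sum_i\min\{\mu_i^2,a^2\}$. Suppose first that $\mathcal E_a<(1-\xi)/h$. Then $S=\{i:|\mu_i|>a\}$ has fewer than $k$ elements and carries energy at least $\mathcal E-\mathcal E_a>\xi/h$. So (9) holds.

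Otherwise, note that a probe has nonnegative drift with probability at least $1/2$, whichever point it selects. By (5), it survives with probability at least
$$\frac{t_0}{\kappa}\Big((1-\xi)\mathcal E_a-\frac\xi h\Big)\ge\frac{(1-3\xi)t_0}{\kappa h}.$$
The number $Y$ of survivors is binomial with mean at least $(1-3\xi)\gamma\ell$. Markov's inequality for $\xi^Y$ gives
$$\mathbb P(Y\le\sqrt\xi\,\ell)\le\exp\big(\sqrt\xi\,\ell\ln(1/\xi)-(1-\xi)\mathbb EY\big)\le e^{-\ell}.$$

*Part 2.* Since $t_0\le\xi h\ell$, we have $n_pt_0\le(\gamma\kappa+\xi)h\ell\le h\ell$ for small $\xi$. By (4), a probe survives with probability at most $3\xi t_0/h$. Thus $\mathbb EY\le3\xi\ell$, and step 1 rejects with probability at most $3\sqrt\xi$.

A probe uses at most $1+\min\{\zeta,t_1\}-t_0$ pulls. Integrating (4) bounds the expected cost of step 1 by
$$n_p+n_pt_0\big((1+\xi)\ln(t_1/t_0)+C_\xi\mathcal Et_1\big).$$
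Here $n_p=O_\xi(m)$, $C_\xi\mathcal Et_1\le1$, and $\ln(t_1/t_0)=\ln(m/\ell)+O_\xi(1)$. The total coefficient of $h\ell\ln(m/\ell)$ is at most $(1+\xi)(\gamma\kappa+\xi)+64\xi$. This tends to $\kappa$ as $\xi\to0$. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

We first convert tests into a strategy.

**Lemma 4.** *Let $\eta\le1/10$. Suppose that for each $\ell\ge L$ there is a terminating test with these properties:*

- *When the answer $x^*$ is wrong, it accepts with probability at most $e^{-\ell}$.*
- *On a set $\mathcal U$ of parameters, it accepts with probability at least $1-\eta$ and has expected cost at most $(\ell/L)F$.*

*Then some $\delta$-correct strategy has expected cost at most $(1+C\eta\ln(1/\eta))F$ on $\mathcal U$.*

*Proof.* Run independent tests at levels $\ell_j=\ln(1/\delta_j)$, where $\delta_1=(1-2\eta)\delta$ and $\delta_j=2^{1-j}\eta\delta$ for $j\ge2$. After every $\lceil1/\eta\rceil$ test pulls, give one pull to an independent $(\eta\delta)$-correct learner. Round-robin sampling with the stopping rule of [20] is one such learner. Return $x^*$ if a test accepts first, and the learner's answer if it stops first.

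The strategy stops almost surely and errs with probability at most $\sum_j\delta_j+\eta\delta=\delta$. On $\mathcal U$, test $j$ is reached with probability at most $\eta^{j-1}$. The expected cost is therefore at most $(1+\eta)F\sum_j\eta^{j-1}\ell_j/L$, which gives the claim. ∎

**Proof of Theorem 2.** By Proposition 2, there is a uniform design $\lambda$ on $m=O_\eta(d)$ points with $\rho(\lambda)\le h:=(1+\eta)H$. By (3), $\mathcal E\ge1/h$ whenever $x^*$ is wrong. Lemma 2 supplies the tests required by Lemma 4, with $\mathcal U=\{\theta:\mathcal E\le c_\eta/h\}$ and
$$F=(\kappa+\eta)hL\ln_+(m/L)+C_\eta(hL+m).$$
Finally, $\ln_+(m/L)\le\ln_+(d/L)+C_\eta$. Running the argument with a sufficiently small value in place of $\eta$ proves (6). ∎

**Proof of Corollary 1.** Take a nearly optimal design in the definition of $T^*$, mix in a small amount of the uniform design, and apply Proposition 2. Then $\mathcal E\ge1/h$ on $\mathrm{Alt}$, with $h=(1+\eta)T^*/2$. The rest of the proof is unchanged, using the assumed $(\eta\delta)$-correct strategy in Lemma 4. ∎

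## B Proofs of the Lower Bounds

### B.1 Lemmas

**Proof of (7).** Give $e_0$ weight $1/(1+\sqrt D)$ and spread the rest equally on $e_1,\dots,e_D$. Each vector $(x^*-x)/\Delta(x)$ equals $(e_0-u)/\Delta_0$ for a unit vector $u\perp e_0$. This gives the upper bound.

Every design satisfies $\sum_{i\ge1}\Lambda_{ii}\le1$, so $\Lambda_{ii}\le1/D$ for some $i\ge1$. By Cauchy–Schwarz, $\|e_0-e_i\|^2_{\Lambda^{-1}}\ge1/\Lambda_{ii}\ge D$. ∎

**Proof of Lemma 3.** Let $u$ be the even function that vanishes on $[-1,1]$ and satisfies
$$u(z)=(z^2-1)\int_1^z\frac{2(\varphi(1)-y\varphi(y))}{\varphi(y)(y^2-1)^2}\,dy,\qquad z>1.$$
Since $\varphi(1)-y\varphi(y)=\int_1^y(w^2-1)\varphi(w)\,dw$, the integrand is positive and tends to $1/2$ at $y=1$. So $u$ is nonnegative, $C^1$, and piecewise $C^2$.

Writing $u=(z^2-1)\psi$ on $z>1$, we have
$$u''-zu'+2u=\frac{\big(\varphi\,(z^2-1)^2\psi'\big)'}{(z^2-1)\varphi}=2.$$
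L'Hôpital's rule also gives
$$u(z)\sim\frac{\kappa}{z^3\varphi(z)}\qquad(z\to\infty).\tag{10}$$
In particular, $\int u\varphi<\infty$.

Set $U(x,t)=t\,u(x/\sqrt t)$ and $U(0,0)=0$. Off the boundary $|x|=\sqrt t$, we have $\partial_tU+\frac12\partial_x^2U=\mathbf 1\{|x|>\sqrt t\}$. The regularity of $u$ suffices for Itô's formula on $t\ge\varepsilon>0$. Localization and Fatou's lemma give
$$\mathbb E[U(B_T,T);T\ge\varepsilon]\le\varepsilon\int u\varphi+\mathbb E[T].$$
Letting $\varepsilon\to0$ yields $\mathbb E[U(B_T,T)]\le\mathbb E[T]$.

It remains to compare the integral in the lemma with $U$. If $T=0$, both vanish. Otherwise put $z=|B_T|/\sqrt T$ and $v=|\mu|\sqrt T$. The inequality $Q(\mu)\ge R\ge e$ forces $\mu$ to have the sign of $B_T$, and it implies $z\ge\sqrt{2\ln R}$ and $v\ge1/z$. For such $\mu$, $Q(\mu)=\varphi(v-z)/\varphi(z)$. Splitting at $v=z-\sqrt z$,
$$\int(Q(\mu)-R)_+\frac{d\mu}{|\mu|^3}\le\frac{T}{\varphi(z)}\int_{1/z}^\infty\frac{\varphi(v-z)}{v^3}\,dv\le\frac{T}{\varphi(z)}\Big((z-\sqrt z)^{-3}+z^3e^{-z/2}\Big).$$
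By (10), if $R$ is large enough, the right side is at most $(1+\eta)U(B_T,T)/\kappa$ for all $z\ge\sqrt{2\ln R}$. For smaller $z$ the integral is zero. Taking expectations completes the proof. ∎

### B.2 Mixtures of sparse alternatives

Fix $\eta\le1/10$ and the corresponding $R$ from Lemma 3. In the rest of this appendix, $\mathbb P$ and $\mathbb E$ refer to $\theta^*$. Consider a $\delta$-correct strategy on $\mathcal X_{\mathcal F}$ with $\mathbb E\tau<\infty$. Choose $n$ with $\mathbb P(\tau>n)\le\eta$, and interrupt the strategy after $n$ pulls.

**Reduction to coordinates.** We only use parameters $\theta^*+w$ with $w\perp e_0$. Their rewards can be simulated from independent Brownian motions $B^1,\dots,B^D$ with drifts $w_1,\dots,w_D$:

- A pull of $e_0$ needs only internal randomness.
- A pull of $e_i$ advances $B^i$ by time $1$ and returns the increment.
- A pull of $(1-\omega)e_0+\omega u$ advances every $B^i$ by time $\omega^2$. If the increments are $g_i$, it returns $(1-\omega)\Delta_0+\omega^{-1}\sum_iu_ig_i$.

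Each reward has the correct law, and each pull uses total time at most $1$. Let $T_i$ be the time used on $B^i$, so that $\sum_iT_i\le\tau$. It is a bounded stopping time for the filtration of $B^i$, enlarged by the other motions and the internal randomness.

Define
$$Q_i=\exp(\mu B^i_{T_i}-\mu^2T_i/2),\qquad\tilde Q_i=\min\{Q_i,R\}.$$
Write $Q_J$ and $\tilde Q_J$ for their products over $i\in J$. Then $Q_J$ is the likelihood ratio of $\theta_J=\theta^*+\mu\mathbf 1_J$ against $\theta^*$.

We have $\mathbb EQ_i=1$ and $\mathbb E[-\ln Q_i]=\mu^2\mathbb ET_i/2$. Also, $(\min\{q,R\}-1)^2\le2R(q-1-\ln q)$ for all $q>0$. Hence
$$\mathbb E[1-\tilde Q_i]=\mathbb E(Q_i-R)_+,\qquad\mathbb E(\tilde Q_i-1)^2\le R\mu^2\mathbb ET_i.\tag{11}$$

**The mixtures.** Fix a block $I\subseteq\{1,\dots,D\}$ of size $b$, and let $T_I=\sum_{i\in I}T_i$. Call $\mu$ *admissible* if
$$\nu:=\frac{\Delta_0^2}{(1-\eta)\mu^2}\in[\nu_0,\nu_1],\qquad\nu_0=\frac2{\eta^2}\ln\frac1{\eta\delta},\qquad\nu_1=\frac{\eta b}{R}.$$
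Put $p=\lceil\nu\rceil/b$, so that $p\le(1+\eta)\nu/b\le1/2$. Let $\pi$ be the law of the set $J\subseteq I$ that includes each coordinate independently with probability $p$.

Call $J$ *large* if $|J|>(1-\eta)\nu$. The Chernoff bound gives
$$\pi(J\text{ is not large})\le e^{-\eta^2\nu/2}\le\eta\delta.\tag{12}$$
If $J$ is large, then $|\mu|<\Delta_0<|\mu|\sqrt{|J|}$. If moreover $J\in\mathcal F$, Cauchy–Schwarz shows that $x_J^{\operatorname{sign}\mu}$ is the unique best arm under $\theta_J$.

Let
$$\bar Q=\mathbb E_{J\sim\pi}\tilde Q_J=\prod_{i\in I}\big(1+p(\tilde Q_i-1)\big),\qquad\Phi(\mu)=\mathbb E[-\ln\bar Q].$$
Let $A$ be an event of probability $q$, and let $\mathrm{ent}$ denote binary entropy. Applying Jensen's inequality on $A$ and on its complement, and using $\mathbb E\bar Q\le1$, gives
$$\Phi(\mu)\ge q\ln\frac1{\mathbb E[\bar Q\mathbf 1_A]}-\mathrm{ent}(q).\tag{13}$$

**Lemma 5.** *If $\Phi(\mu)\ge\Phi_0$ for every admissible $\mu$, then*
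$$\mathbb ET_I\ge(1-4\eta)\,\frac{\kappa b}{\Delta_0^2}\,\Phi_0\,\Big(\ln\frac bL-C_\eta\Big)_+.$$

*Proof.* Choose $C_\eta$ so that $\ln(\nu_1/\nu_0)\ge\ln(b/L)-C_\eta$. We may assume $\Phi_0>0$ and $\nu_1>\nu_0$. The inequality $-\ln(1+y)\le-y+y^2$ for $y\ge-1/2$, together with (11), gives
$$\Phi(\mu)\le p\sum_{i\in I}\mathbb E(Q_i-R)_++p^2R\mu^2\,\mathbb ET_I.$$

Average over the two signs of $\mu$ and integrate against $d\nu/\nu$ on $[\nu_0,\nu_1]$. In the first term, substitute $|d\nu|=\frac{2\Delta_0^2}{1-\eta}\,|d\mu|/|\mu|^3$ and apply Lemma 3. In the second, use $R\nu_1/b=\eta$. We obtain
$$\Phi_0\ln\frac{\nu_1}{\nu_0}\le\frac{(1+\eta)^2\Delta_0^2}{(1-\eta)b}\Big(\frac1\kappa+\eta\Big)\mathbb ET_I\le\frac{\Delta_0^2\,\mathbb ET_I}{(1-4\eta)\kappa b}.\qquad∎$$

### B.3 Proof of Theorem 3

**Part (a).** By enlarging $C_\eta$, we may assume that $d/L$ is large in terms of $\eta$. Take $\lceil1/\eta\rceil$ disjoint blocks of size $b=\lfloor D/\lceil1/\eta\rceil\rfloor$.

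For each block $I$, let $A_I$ be the event that $\tau\le n$ and the output is not a challenger $x_J^\pm$ with $J\subseteq I$. Correctness and (12) imply, for every admissible $\mu$,
$$\mathbb E[\bar Q\mathbf 1_{A_I}]\le\mathbb E_{J\sim\pi}\mathbb P_{\theta_J}(A_I)\le(1+\eta)\delta.$$
By (13), Lemma 5 applies with $\Phi_0=q_I(L-\eta)-\mathrm{ent}(q_I)$, where $q_I=\mathbb P(A_I)$.

When $\tau\le n$, at most one of the events $A_I$ fails. The average of the $q_I$ is therefore at least $1-2\eta$. By concavity of the entropy, the average of $\Phi_0$ over the blocks is at least $(1-2\eta)(L-\eta)-\mathrm{ent}(2\eta)$.

Summing Lemma 5 over the blocks gives
$$\mathbb E\tau\ge\big(1-C\eta\ln(1/\eta)\big)\,\kappa\,\frac{D-\lceil1/\eta\rceil}{\Delta_0^2}\,L\Big(\ln\frac dL-C_\eta\Big).$$
By (7), the fraction is at least $(1-\eta)H$ for large $D$. Running the argument with a sufficiently small value in place of $\eta$ proves (a).

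**Part (b).** Fix a small universal $\eta$, and then a large universal $C_0$. Let $\beta=\min\{\ln K,\ L\ln_+(d/L)\}$. If $\beta\le C_0L$, apply Proposition 1 to a two-armed instance. So assume $\beta>C_0L$.

*The arm set.* Let $D=\lfloor Le^{\beta/(8L)}\rfloor$. Then $D+1\le d$ and $D\le K^{1/8}$. We use the construction of Sect. 5 in dimension $D+1$, with the single block $I=\{1,\dots,D\}$.

For each $j\in\{1,\dots,D\}$, apply Proposition 3 to the product Bernoulli law with parameter $j/D$, taking $f=\lceil\sqrt K\rceil$. The resulting empirical law $\hat\pi_j$ has half-space error at most
$$\alpha=CK^{-3/16}\le e^{-\beta/8}.$$
Let $\mathcal F$ consist of the nonempty sets in the supports of these laws. There are at most $1+D+2Df\le K$ arms. We take $C_0$ large enough that $e^{-\beta/16}\le\eta^2\delta$.

*Comparison of the mixtures.* By (7), $H\le4D/\Delta_0^2$. If $\mathbb E\tau>\eta\beta D/(64R\Delta_0^2)$, we are done, so assume the contrary.

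Fix an admissible $\mu$. Let $\hat\pi=\hat\pi_{\lceil\nu\rceil}$ and $V=2p\sum_i(\tilde Q_i-1)^2$. By (11), $\mathbb EV\le4R\Delta_0^2\mathbb E\tau/D$, and so $\mathbb P(V>\beta/16)\le\eta$. Independence under $\pi$ gives
$$\frac{\mathbb E_\pi\tilde Q_J^2}{\bar Q^2}=\prod_i\Big(1+\frac{p(1-p)(\tilde Q_i-1)^2}{(1-p+p\tilde Q_i)^2}\Big)\le e^V.$$

For every transcript and every $t>0$, the condition $\tilde Q_J>t$ defines an open half-space in $\mathbf 1_J$, or a trivial set. Integrate over $0<t<t^*:=e^V\bar Q/\eta$, and use $\min\{y,t^*\}\ge y-y^2/t^*$. On the event $V\le\beta/16$ this yields
$$\mathbb E_{\hat\pi}Q_J\ge\mathbb E_\pi\min\{\tilde Q_J,t^*\}-\alpha t^*\ge\bar Q\big(1-\eta-\alpha e^V/\eta\big)\ge(1-2\eta)\bar Q.\tag{14}$$

*Conclusion.* Let $A$ be the event that $\tau\le n$, the output is $e_0$, and $V\le\beta/16$. Then $\mathbb P(A)\ge0.9-2\eta$. Being large is also a half-space condition, so $\hat\pi(J\text{ is not large})\le\eta\delta+\alpha\le2\eta\delta$. Correctness and (14) give
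$$\mathbb E[\bar Q\mathbf 1_A]\le\frac{\mathbb E_{\hat\pi}\mathbb P_{\theta_J}(A)}{1-2\eta}\le\frac{1+2\eta}{1-2\eta}\,\delta.$$

Since $L\ge\ln10$ and $\mathrm{ent}(0.9)<0.33$, (13) yields $\Phi(\mu)\ge L/2$ for small $\eta$. For large $C_0$, we also have $\ln(D/L)-C_\eta\ge\beta/(16L)$. Lemma 5 now gives $\mathbb E\tau\ge c\beta D/\Delta_0^2\ge c\beta H/4$.

As $\beta\ge L$, this is the claimed bound. Letting $\Delta_0$ be small makes $H$ arbitrarily large. ∎

## C Proof of Theorem 1

Theorem 3 gives the lower bounds in (1) and (2), since the instance in part (a) has $2^d+d-2$ arms. For instances with $H\ge d$, Theorem 2 gives
$$N/H\le(\kappa+\eta)L\ln_+(d/L)+C_\eta L.$$
This proves (2) and one of the two upper bounds in (1).

The other is the static oracle of [20], which we recast as a test. Take a uniform design on $m=O(d)$ points with $\rho(\lambda)\le2H$. Spread $n\ge16H(\ell+\ln(10K))$ pulls equally over these points, and compute the least-squares estimate $\hat\theta$. Accept if $(x^*-x)^\top\hat\theta\ge\Delta(x)/2$ for every $x\ne x^*$.

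Each tested quantity has variance at most $2H\Delta(x)^2/n$. If $x^*$ is wrong, the test accepts with probability at most $e^{-n/(16H)}\le e^{-\ell}$. Under $\theta^*$, it rejects with probability at most $Ke^{-n/(16H)}\le1/10$. Lemma 4 gives $N\le C(H(L+\ln K)+d)$. ∎

## D Proof of Theorem 4

**The strategy.** Use Lemma 2 with $\eta=0.05$, and set $c_0=\min\{64^{-2},\ c_\eta/64\}$. Start from $\hat\theta_0=0$. In phase $k=0,1,\dots$, let $\hat x_k$ be a best arm under $\hat\theta_k$, and define
$$\varepsilon_k=2^{-k},\qquad g_k(x)=\varepsilon_k+(\hat x_k-x)^\top\hat\theta_k.$$
The phase has three steps.

1. Using Proposition 2, choose a uniform design on $O(d)$ points, with matrix $\Lambda_k$, such that
$$h_k=\max_x\|\hat x_k-x\|^2_{\Lambda_k^{-1}}/g_k(x)^2$$
is within a factor $4$ of its infimum over designs.
2. Spread $Ch_k(s+\ln(M(k+2)))$ pulls equally over these points, rounding up. Let $\hat\theta_{k+1}$ be a least-squares estimate over $\Theta_0$ from these pulls.
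3. If $(\hat x_k-x)^\top\hat\theta_{k+1}\ge g_k(x)/8$ for all $x\ne\hat x_k$, run the energy test on these points with center $\hat\theta_{k+1}$ and scale $64h_k$. The $j$-th test performed has level $L+(j+1)\ln2$. Return $\hat x_k$ if it accepts.

Alternate these pulls with those of an independent $(\delta/2)$-correct learner, and stop when either procedure returns an answer.

**Correctness.** Let $\theta\in\mathbb R^d$ have a unique best arm. Suppose a test is run and some $x$ is better than $\hat x_k$ under $\theta$. Then
$$g_k(x)/8\le(\hat x_k-x)^\top(\hat\theta_{k+1}-\theta)\le\sqrt{h_k}\,g_k(x)\,\|\hat\theta_{k+1}-\theta\|_{\Lambda_k}.$$
So the energy is at least $1/(64h_k)$. Applying Lemma 2 conditionally on the past, the tests contribute total error at most $\delta/2$. The auxiliary learner contributes at most $\delta/2$ and guarantees termination.

**Sample complexity.** Let $\theta^*\in\Theta_0$, and condition on the allocation of a phase. The vector of prediction errors lies in one of $M$ fixed subspaces of dimension at most $s+1$. By optimality of least squares, its norm is at most twice the largest norm of a projection of the noise on these subspaces.

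By Gaussian concentration, the prediction error therefore has norm at most $2(\sqrt{s+1}+\sqrt{2\ln(M/\alpha)})$ with probability at least $1-\alpha$. Take $\alpha=0.05/((k+1)(k+2))$, and choose $C$ large in step 2. With probability at least $0.95$, every executed phase then satisfies
$$\|\hat\theta_{k+1}-\theta^*\|^2_{\Lambda_k}\le c_0/h_k.\tag{15}$$

On this event, we show by induction that
$$\Delta(\hat x_k)\le\varepsilon_k,\qquad\tfrac12(\Delta(x)+\varepsilon_k)\le g_k(x)\le2(\Delta(x)+\varepsilon_k)\quad\text{for all }x.\tag{16}$$
This holds for $k=0$ because the gaps are at most $1$. Given (16), inequality (15) implies
$$|(x^*-x)^\top(\hat\theta_{k+1}-\theta^*)|\le\sqrt{c_0}\,(g_k(x)+g_k(x^*))\le(\Delta(x)+\varepsilon_{k+1})/8.$$
Taking $x=\hat x_{k+1}$ shows that both $\Delta(\hat x_{k+1})$ and $(\hat x_{k+1}-x^*)^\top\hat\theta_{k+1}$ lie in $[0,\varepsilon_{k+1}/7]$. Hence $g_{k+1}(x)/(\Delta(x)+\varepsilon_{k+1})$ lies in $[7/8,\ 9/8+1/7]$, which completes the induction.

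For any design with $\Lambda_\lambda\succ0$, the triangle inequality and (16) give
$$\|\hat x_k-x\|_{\Lambda_\lambda^{-1}}\le\sqrt{\rho(\lambda)}\,(\Delta(\hat x_k)+\Delta(x))\le2\sqrt{\rho(\lambda)}\,g_k(x).$$
Thus $h_k\le16H$.

Once $\varepsilon_k<\Delta_{\min}$, we have $\hat x_k=x^*$ and $g_k(x)\le4\Delta(x)$ for $x\ne x^*$. Then (15) gives
$$(x^*-x)^\top\hat\theta_{k+1}\ge\Delta(x)-\sqrt{c_0}\,g_k(x)\ge g_k(x)/8.$$
So a test is launched within $k^*$ phases, after at most $Ck^*(H(s+\ln(Mk^*))+d)$ pulls.

By (15), the first test meets the hypothesis of part 2 of Lemma 2. Conditionally on the past, it accepts with probability at least $0.95$. By Markov's inequality, it uses at most $C(HL\ln(e+d/L)+d)$ pulls with probability at least $0.95$. The three failure probabilities sum to at most $0.15$, and the auxiliary learner at most doubles the number of pulls. ∎
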